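# A Quadratic Storage Threshold for Nearest-Point Algorithms with Deterministic Rejection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract—**The projection algorithm of Barr and Gilbert approximates the point of least norm in a compact convex set $K\subset R^n$ by minimizing over the convex hull of $p$ stored contact points and one new one. They reported no apparent gain from taking $p>n$. It is shown here that, for deterministic rejection rules and in the worst case over sets in the unit ball and their contact functions, order $n^2$ stored points are necessary and sufficient for an iteration count polylogarithmic in $1/\epsilon$, where $\epsilon$ is the accuracy. If $n\ge6$, $n\le p\le n^2/6$, and $\epsilon$ is small, every such rule needs $\Omega(\epsilon^{-n/(36p)})$ iterations on some polytope, for a suitable starting point and a suitable choice among tied contact points. An explicit rule with $p=4n^2+n$ always needs at most $(Cn^7\ln(2/\epsilon))^n$ iterations, where $C$ is an absolute constant.

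## I. Introduction

The optimal control algorithms of Barr and Gilbert [1] repeatedly solve one subproblem: find the point $z^*$ of least norm in a compact convex set $K\subset R^n$ which is accessible only through a contact function, that is, a linear optimization oracle. Their Algorithm BP2, developed from the procedures of Gilbert [2] and Barr [3], stores $p\ge n$ contact points. Each iteration adds the contact point in the direction opposite to the current iterate, minimizes the norm over the convex hull, and rejects one point which is not needed to represent the minimizer. From experiments with $n\le6$ they report a convergence rate that depends roughly on $n$ alone, and no apparent benefit from $p>n$ [1, Section IV].

The same iteration underlies many later methods. Wolfe's algorithm [4] and the Gilbert–Johnson–Keerthi algorithm [5] keep only points of positive weight. The fully corrective method [6] keeps all points, and restricted simplicial decomposition [7] treats the storage as a parameter. The standard guarantee for general convex sets is $O(1/\epsilon)$ iterations [8]. On polytopes, geometric convergence is known even with $O(n)$ stored points [9], [10], but the ratio depends on the polytope and can be arbitrarily close to one.

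The lower bounds in this literature are mainly of three kinds. Some concern the uncorrected Frank–Wolfe step [11], [12]. Some require a dimension which grows with the number of iterations [8], [13]. Others show that Wolfe's algorithm can take a number of steps exponential in the dimension [14], [15]. None of these determines what can be gained in a fixed dimension by storing more points and choosing them well.

This paper determines, up to a constant factor, how many points a deterministic rejection rule must keep in order to replace a power of $1/\epsilon$ by a power of $\ln(1/\epsilon)$. The answer is quadratic in $n$, although each nonzero iterate is a convex combination of only $n$ points.

The results closest in spirit are the memory–query tradeoffs begun by Marsden et al. [16]. In particular, Blanchard [17] uses nested games to show that, in high dimension and over a range of accuracies, deterministic feasibility algorithms with subquadratically many *bits* need polynomially many queries in $1/\epsilon$. The proof below also nests games, and uses a resisting oracle in the sense of [18]. The resource is different, however. Here the threshold is $n^2$ *points*, and the rule may keep unlimited side information. The obstruction comes from always querying at the nearest point of the stored hull. It does not apply to cutting-plane methods such as [19], which query elsewhere.

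The paper is arranged as follows. Section II defines the algorithms and states the two theorems. Sections III and IV introduce and analyze a game with affine constraints, and Section V derives the lower bound from it. Sections VI and VII, which can be read directly after Section II, give the new rule and its convergence proof.

## II. Definitions and Main Results

Let $K$ be a nonempty compact convex subset of the closed unit ball of $R^n$. A *contact function* $s_K$ assigns to each $\eta$ a maximizer of $\langle\eta,\cdot\rangle$ on $K$. As in [1], the choice among several maximizers is arbitrary. Arithmetic is exact.

*Basic Iteration with Capacity $p\ge n$*

Take $z_0\in K$ and $Y_0=\{z_0\}$. For $k=0,1,\dots$ proceed as follows.

*Step 1:* Compute $s_k=s_K(-z_k)$ and the *gap* $g_k=\langle z_k,z_k-s_k\rangle$. Stop if $g_k=0$.

*Step 2:* Let $z_{k+1}$ be the point of least norm in $\operatorname{co}(Y_k\cup\{s_k\})$. If $z_{k+1}=0$, put $g_{k+1}=0$ and stop.

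*Step 3:* Choose $Y_{k+1}\subset Y_k\cup\{s_k\}$ with $|Y_{k+1}|\le p$ and $z_{k+1}\in\operatorname{co}Y_{k+1}$.

A *rejection rule* is a deterministic prescription for Step 3. It may depend on the entire history, but a rejected point can return only as a later $s_k$. Algorithm BP2, started from copies of a single contact point, is one example.

Put $\varphi_k=\|z_k\|^2$. The point $z_k+(g_k/4)(s_k-z_k)$ is available in Step 2, and so

$$\varphi_k-\varphi_{k+1}\ge g_k^2/4. \tag{1}$$

Also $\langle z_k,z_k-z^*\rangle\le g_k$ and $\langle z^*,z_k-z^*\rangle\ge0$. Consequently

$$g_k^2/8\le\|z_k\|-\|z^*\|\le\|z_k-z^*\|\le g_k^{1/2}. \tag{2}$$

Thus the distinction between polynomial and polylogarithmic iteration counts is the same for all three measures of error.

**Theorem 1**

Let $n\ge6$, $n\le p\le n^2/6$, and $N\ge n$ be integers. There are a polytope $K$ in the unit ball of $R^n$ and a contact point $z_0$ of $K$ with the following property. For every rejection rule of capacity $p$ there is a contact function of $K$ for which

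$$g_k>(16N)^{-36p/n},\qquad k=0,\dots,N-1.$$

In particular, for all sufficiently small $\epsilon$, reaching $g_k\le\epsilon$ takes at least $\lfloor\epsilon^{-n/(36p)}/16\rfloor$ iterations in the worst case. The polytope depends on $n$, $p$, and $\epsilon$, but not on the rule.

**Theorem 2**

For every $n$, Algorithm NS of Section VI is a rejection rule of capacity $4n^2+n$. For every compact convex $K$ in the unit ball, every contact function, every $z_0\in K$, and every $0<\epsilon\le1$, it gives $g_k\le\epsilon$ for some

$$k\le\bigl[15(2n+2)^7\ln(2/\epsilon)\bigr]^n.$$

## III. A Game with Affine Constraints

Throughout Sections III–V, the integer $N\ge4$ is fixed and $L=16N$.

A *cut* is a nonconstant affine function $\ell$ on $R^m$, regarded as the constraint $\ell\le0$. Let $\mathcal L$ be a finite family of cuts with a common solution. For $W\subset\mathcal L$, let $y(W)$ be the solution of the cuts in $W$ which has least norm. A solution $y$ of these cuts equals $y(W)$ if and only if

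$$y=-\sum_{\ell\in W}\lambda_\ell\nabla\ell,\qquad\lambda_\ell\ge0,\qquad\lambda_\ell\,\ell(y)=0 \tag{3}$$

for some multipliers $\lambda_\ell$.

The game is played by an *adversary* and a *keeper*. The keeper's retained set $W$ is initially empty, and $y(W)$ is called the *position*. In one move, the adversary plays a cut $\ell$ whose value at the position is at least $1$ and is the largest in $\mathcal L$. The keeper then replaces $W$ by any $W'\subset W\cup\{\ell\}$ such that $y(W')=y(W\cup\{\ell\})$.

The family $\mathcal L$ is called an *$(m,S,\mu)$-family* if the following conditions hold.

1. Every $\ell\in\mathcal L$ satisfies $\|\nabla\ell\|\le S$ and $|\ell(0)|\le S$.
2. All cuts are satisfied on a ball of radius $L^{-4}$ whose center $y^\circ$ has norm at most $1$.
3. Against every keeper, the adversary can continue to move until either $N$ moves have been made or the keeper retains at least $\mu$ cuts.

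Condition 2 implies that every position has norm at most $1$. It also bounds the multipliers.

**Lemma 1**

In an $(m,S,\mu)$-family, (3) implies

$$\Lambda:=\sum_\ell\lambda_\ell\|\nabla\ell\|\le L^4/4.$$

*Proof:* Since $\ell(y^\circ)\le-L^{-4}\|\nabla\ell\|$,

$$L^{-4}\Lambda\le\sum_\ell\lambda_\ell\bigl(\ell(y)-\ell(y^\circ)\bigr)=\langle y,y^\circ-y\rangle\le\|y\|-\|y\|^2\le\tfrac14.\qquad\blacksquare$$

**Lemma 2**

For $1\le m\le N$ there is an $(m,L,m)$-family.

*Proof:* Take $\ell_i(y)=1-Ly_i$ for $i=1,\dots,m$, and $y^\circ=(2/L,\dots,2/L)$. The adversary plays the cuts in order. Each has the largest value, $1$, when it is played. None can be dropped without changing the position. $\blacksquare$

## IV. Nesting the Game

The next lemma is the source of the quadratic bound. Three additional dimensions force the keeper to hold $m$ additional cuts.

**Lemma 3**

Let $4\le m\le N$ and $S\ge1$. If there is an $(m-3,S,\mu)$-family $\mathcal L'$, then there is an $(m,L^6S,\mu+m)$-family.

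The idea is to play rounds in which one coordinate is driven far from zero and then brought back, with little progress. The keeper can prevent another round only by retaining a cut for every coordinate. These retained cuts are slack near zero, so the game for $\mathcal L'$ can be replayed on a small scale in the same coordinates. The keeper must meet both demands on storage at once.

*Proof:* Write points as $(t,x)\in R\times R^{m-1}$, let $|x|$ be the ordinary Euclidean norm, and use

$$\|(t,x)\|^2=\frac{t^2+\kappa|x|^2}{(4N)^2},\qquad\kappa=L^{-6}. \tag{4}$$

A diagonal change of coordinates converts (4) to the standard norm. For distinct $i,j\in\{1,\dots,m-1\}$, let $x^{ij}\in R^{m-3}$ be $x$ with coordinates $i$ and $j$ deleted. The new family consists of

$$\begin{aligned}
G_1&=4(1-t),\qquad G_2=2-t-x_1/L,\\
F_{i,\tau}&=\frac4{L+5}\,e^{-3\tau/(L+5)}(x_i-t+3\tau),\qquad2\le\tau\le N,\\
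C_i&=-4(x_i+2),\\
D_{ij}&=-1-x_i-x_j/L,\\
I_{ij\ell}&=4\ell(2x^{ij})+16L\|\nabla\ell\|(x_j-x_i-L-2),\qquad\ell\in\mathcal L'.
\end{aligned}$$

The cuts $F_{i,\tau}$, $C_i$, $D_{ij}$, and $I_{ij\ell}$ are said to *belong to* the index $i$.

Condition 2 for $\mathcal L'$ gives $\ell(y)\le\|\nabla\ell\|(\|y\|+1)$. Hence $4\ell(2x^{ij})\le(8L+28)\|\nabla\ell\|$ when $|x|\le L+3$, and therefore

$$I_{ij\ell}<0\quad\text{if}\quad|x|\le L+3\ \text{ and }\ x_j-x_i\le L+1. \tag{5}$$

*Conditions 1 and 2:* The ordinary gradients have length at most $24LS$. Passing to the norm (4) multiplies their lengths by at most $4NL^3=L^4/4$. The values at the origin are at most $4S+16L(L+2)S$ in magnitude. Both resulting bounds are less than $L^6S$.

The point $(4N,0)$ has norm $1$. On the ball of radius $L^{-4}$ about it, $|t-4N|\le1/4$ and $|x|\le1/4$. All cuts are negative there, by their definitions and (5).

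*The strategy:* Put $\sigma=4/(L+1)$, and let $e_1$ be the first unit vector of $R^{m-1}$. The adversary opens with $G_1,G_2,F_{1,2},C_1$. The positions after these moves will be shown to be

$$(1,0),\quad(1,Le_1),\quad(2+\sigma,(\sigma-4)e_1),\quad(4,-2e_1). \tag{6}$$

Rounds $\tau=2,\dots,N-1$ follow. Each round has a current index $i$, with $i=1$ in round 2. At the start of the round the adversary selects an index $j\ne i$ to which no retained cut belongs. The round passes through the following positions, where $\|y\|\le1$.

| Position | $t$ | $x_i$ | $x_j$ | $x^{ij}$ | Retained cuts which vanish | Next moves |
|---|---|---|---|---|---|---|
| P1 | $3\tau-2$ | $-2$ | $0$ | $0$ | $F_{i,\tau},C_i$ | $D_{ij}$ |
| P2 | $3\tau-2$ | $-2$ | $L$ | $y/2$ | $F_{i,\tau},C_i,D_{ij}$, and possibly some $I_{ij\ell}$ | cuts $I_{ij\ell}$, then $F_{j,\tau+1}$ |
| P3 | $3\tau-1+\sigma$ | $\sigma-1$ | $\sigma-4$ | $0$ | $F_{i,\tau},D_{ij},F_{j,\tau+1}$ | $C_j$ |

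The move $C_j$ leads to P1 of round $\tau+1$, with current index $j$.

At P2 one has $I_{ij\ell}=4\ell(y)$. There the adversary follows the strategy for $\mathcal L'$, playing $I_{ij\ell}$ in place of $\ell$, until $\mu$ of these cuts are retained. The adversary next plays a largest cut $I_{ij\ell}$ for as long as one exceeds $F_{j,\tau+1}$, and then plays $F_{j,\tau+1}$. Play ends whenever $N$ moves have been made in total or $\mu+m$ cuts are retained.

Three assertions must be verified, inductively along the play.

*a) The positions are as listed.* At the start of round $\tau$, the only retained cuts belonging to $i$ are $F_{i,\tau}$ and $C_i$. This is because none belonged to $i$ when it was selected, or, in round 2, when play began. In particular, the inner game starts with an empty retained set.

Consider a retained cut belonging to $q\notin\{i,j\}$. Throughout the round, $|x_q|\le1/2$, all coordinates are at least $-4$, and $t\ge3\tau-2$. A retained $F_{q,\tau'}$ has $\tau'\le\tau-1$, and so it is negative. The cuts $C_q$ and $D_{qq'}$ are negative by inspection, and the cuts $I_{qq'\ell}$ are negative by (5). The cuts $G_1$ and $G_2$ are negative because $t\ge4$. At P3, $C_i$ and all $I_{ij\ell}$ are negative as well. Substitution shows that the cuts $F$, $C$, $D$ named in the table vanish.

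It remains to check the optimality condition. Up to a positive factor, the gradient of the objective is $(t,\kappa x)$. Positive factors in the cuts may also be ignored, so write the cuts $F$ and $C$ as $x_i-t+3\tau$ and $-x_i-2$.

At P1 the multipliers of $F_{i,\tau}$ and $C_i$ are $t$ and $t-2\kappa$. At P3 the multipliers of $D_{ij}$, $F_{i,\tau}$, and $F_{j,\tau+1}$ are

$$\delta=\frac{t+\kappa(x_i+x_j)}{1+1/L},\qquad\delta-\kappa x_i,\qquad\delta/L-\kappa x_j.$$

In both cases the multipliers are unique and positive. Hence the position is correct, and the keeper must retain the listed cuts.

At P2 write the multiplier of $I_{ij\ell}$ as $\kappa\lambda_\ell/16$. The optimality equations in the coordinates $x^{ij}$ are then exactly (3) for $\mathcal L'$. The other three equations determine the multipliers of $F_{i,\tau}$, $D_{ij}$, and $C_i$ to be

$$t,\qquad\delta=\kappa L^2(1+\Lambda),\qquad t-2\kappa-\delta-\kappa L\Lambda.$$

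By Lemma 1, $\delta\le L^{-4}+1/4$ and $\kappa L\Lambda\le1/(4L)$, so all three are positive. Thus the position is P2, with $y$ the position of the inner game.

Now apply the same equations to any set which the keeper may retain at P2. They show that it contains $F_{i,\tau}$, $D_{ij}$, and $C_i$, and that its cuts $I_{ij\ell}$ still determine $y$. Therefore the keeper's choices are legal in the inner game.

For the opening (6), write $G_1$ as $1-t$. At the first position its multiplier is $1$. At the second, $G_1$ and $G_2$ have multipliers $1-\kappa L^2$ and $\kappa L^2$. At the third, $G_1$ is negative, while $G_2$ and $F_{1,2}$ vanish and have multipliers $\delta=(t+\kappa x_1)/(1+1/L)$ and $\delta/L-\kappa x_1$. All these are unique and positive. The fourth position is P1 of round 2.

*b) The moves are legal.* The following estimates hold at every position above and at the origin.

- If $x_q\le1/2$, every $F_{q,\tau'}$ is at most $(12N+2)/(L+5)<1$.
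- If $x_q\ge-1/2$, then $C_q$ and every $D_{qq'}$ are negative.
- Every cut $D$ is less than $4$.
- By (5), every cut $I$ is negative, except possibly the cuts $I_{ij\ell}$ at P2.

At P1 it follows that the largest value is $1$, and $D_{ij}$ attains it. At P3 the largest value is $C_j=8-4\sigma$. At P2, the inequality $1+v\le e^v$ gives

$$F_{j,\tau'}=4e^{-3\tau'/(L+5)}\Bigl(1+\frac{3(\tau'-\tau-1)}{L+5}\Bigr)\le4e^{-3(\tau+1)/(L+5)}=F_{j,\tau+1},$$

and the last value lies between $3$ and $4$. Also $C_i=0$ and $D_{iq}\le2$ there. Thus $F_{j,\tau+1}$ is the largest cut apart from the $I_{ij\ell}$. A move of the inner strategy has value $4\ell(y)\ge4$ and is largest among the $I_{ij\ell}$. All moves at P2 are therefore legal.

The opening is covered by the same estimates. The largest cut is $G_1=4$ at the origin and $G_2=1$ at $(1,0)$. At $(1,Le_1)$ it is $F_{1,2}$, by the last display with $\tau=1$. At the next position it is $C_1$.

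*c) An index $j$ can always be selected.* In round 2, take $j=2$. In any round, condition 3 for $\mathcal L'$ shows that either $N$ moves are made or there is a moment at which $\mu$ cuts $I_{ij\ell}$ are retained. The three cuts $F_{i,\tau}$, $C_i$, $D_{ij}$ are retained at that moment too.

If each of the $m-3$ indices outside $\{i,j\}$ then has a retained cut, the keeper holds at least $\mu+3+(m-3)=\mu+m$ cuts, and play ends. Otherwise one of these indices has none. The remaining moves of the round belong to $i$ or $j$, so that index can be selected in the next round.

The opening and the rounds together contain more than $N$ moves. This proves condition 3. $\blacksquare$

## V. Slow Convergence for Small Capacity

*Proof of Theorem 1:* Put $m=n-1$. For every $d\ge0$ with $3d<m$, Lemmas 2 and 3 give an $(m,S,\mu_d)$-family with

$$S=L^{6d+1},\qquad\mu_d=m+(m-3)+\dots+(m-3d).$$

For the largest such $d$, $\mu_d\ge m(m+3)/6\ge n^2/6$. Take the least $d$ with $\mu_d\ge p$. Then $d\ge1$ and $dm/2\le\mu_{d-1}<p$. Since $p\ge n\ge6$, this gives

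$$12d+7\le36p/n. \tag{7}$$

A cut with $\|\nabla\ell\|<1/2$ is less than $1$ on the unit ball and can never be played. Delete all such cuts, and call the remaining family $\mathcal L$. Lemma 1 now gives $\sum\lambda_\ell\le L^4/2$ in (3).

With $\gamma=1/(2SL^4)$, define points of $R\times R^m$ by

$$a_0=(1,0),\qquad a_\ell=\bigl(1-\gamma\ell(0)/S,\ -\nabla\ell/S\bigr),\quad\ell\in\mathcal L.$$

Let $K'$ be their convex hull. It lies in the ball of radius $2$. For $w=(1,\gamma y)$,

$$\langle w,a_0\rangle=1,\qquad1-\langle w,a_\ell\rangle=\gamma\ell(y)/S. \tag{8}$$

Let $y=y(W)$, take multipliers as in (3), and put $\nu_\ell=\gamma S\lambda_\ell$. Then $\sum\nu_\ell\le1/4$, and

$$w=\nu_0a_0+\sum_{\ell\in W}\nu_\ell a_\ell,\qquad\nu_0=1-\sum_{\ell\in W}\nu_\ell\bigl(1-\gamma\ell(0)/S\bigr)\ge\tfrac12. \tag{9}$$

Taking the inner product with $w$ shows that the coefficients in (9) sum to $\|w\|^2$. Hence $z=w/\|w\|^2$ lies in $\operatorname{co}(\{a_0\}\cup\{a_\ell:\ell\in W\})$. By (8), it is the point of least norm there.

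Conversely, suppose that $z$ is a convex combination of a subset of these points. Only points with $\langle w,a\rangle=1$ can have positive weight. Multiplying the combination by $\|w\|^2$ and reading off its last $m$ coordinates gives multipliers satisfying (3). The cuts of the subset therefore determine the same $y$, and the bound in (9) shows that the subset contains $a_0$.

Start the basic iteration on $K'$ at $a_0$. By the last two paragraphs, the rejection rule acts as a keeper which retains at most $p-1<\mu_d$ cuts. The adversary can thus make $N$ moves. By (8), each move $\ell$ supplies a contact point $a_\ell$ in the direction $-z_k$, with

$$g_k=\frac{\gamma\ell(y)}{S\|w\|^2}\ge\frac1{4S^2L^4}.$$

The iterates are distinct because their norms decrease strictly. These answers therefore extend to a contact function of $K'$, and the deterministic rule reproduces the play with that function.

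Taking $W=\mathcal L$ above shows that $a_0$ is a contact point in the direction $-z^*$. Finally, let $K=K'/2$ and $z_0=a_0/2$. The argument applies at this scale, and the gaps are at least $1/(16S^2L^4)>L^{-12d-7}$. The theorem follows from (7). $\blacksquare$

*Remark 1:* Large capacity alone does not prevent slow convergence. Among points of weight zero, Algorithm BP2 rejects one whose generating direction $\eta$ has the smallest score $-\langle\eta,s_K(\eta)\rangle/\|\eta\|$. This score is uniquely maximized by the direction of $-z^*$.

For $n\ge6$, take the polytope constructed for capacity $n$. Run BP2 with any $p\ge n$, with all initial directions equal to $-z^*$ and answered by $z_0$. Suppose that each iterate is represented with at most $n$ positive weights. One of these is on a copy of $z_0$. Whenever $n$ points other than $z_0$ are present, one of them is therefore rejected. At most $n-1$ cuts are retained, and the proof gives $g_k>(16N)^{-36}$ for $k<N$, however large $p$ is.

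## VI. A Rule with Nested Stores

Return to an arbitrary $K$ in the unit ball. When $g_k>0$, define a number and an affine function by

$$u_k=\frac1{2g_k},\qquad f_k(a)=\frac{\langle z_k,z_k-a\rangle}{g_k}.$$

The definitions of $s_k$ and $z_k$ give

$$f_k\le1\text{ on }K,\qquad f_k(s_k)=1,\qquad f_k\le0\text{ on }Y_k. \tag{10}$$

The identity $2\langle z_k,z_k-z_j\rangle=\varphi_k-\varphi_j+\|z_k-z_j\|^2$ gives, for $j$ either earlier or later than $k$,

$$f_k(z_j)\ge u_k(\varphi_k-\varphi_j). \tag{11}$$

For $k\ge1$ and $z_k\ne0$, let $B_k$ be a minimal subset of $Y_{k-1}\cup\{s_{k-1}\}$ whose convex hull contains $z_k$, and let $\lambda(a)>0$ be the weights. The set $B_k$ lies in the hyperplane through $z_k$ normal to $z_k$, so $|B_k|\le n$. By (1) it contains $s_{k-1}$, and by (10) this point is not in $Y_{k-1}$.

The rule divides $Y_k$ into $n$ disjoint *stores* $S_1,\dots,S_n$. At most $n-1$ points of $B_k$ were stored at time $k-1$, so $B_k$ misses at least one store. Write $\hat a=(1,a)\in R^{n+1}$ and $r=2n+2$. Ties in the choices below are resolved in any fixed way.

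*Algorithm NS*

Each store is either *closed*, in which case it is empty, or *open*. An open store has its own counter $t$, affine function $\psi$, number $u$, and lists formed in Steps 3 and 4. At time $0$ only $S_1=\{z_0\}$ is open, with $t=0$ and $(\psi,u)=(f_0,u_0)$. At time $k\ge1$, the set $Y_k$ is the union of the stores after the following update.

*Step 1:* Let $i$ be the least index with $B_k\cap S_i=\emptyset$, and call it the *level* of time $k$. Close $S_{i+1},\dots,S_n$, and put $P=S_1\cup\dots\cup S_{i-1}$.

*Step 2:* If $S_i$ is closed, open it with $S_i=B_k\setminus P$, $t=0$, and $(\psi,u)=(f_k,u_k)$, and end the update. The pair $(f_k,u_k)$ is recorded when $s_k$ has been evaluated.

*Step 3:* Otherwise increase $t$ by one, put $k_t=k$, and form

$$q_t=\psi+f_{e_1}+\dots+f_{e_{t-1}}.$$

Choose $a_t\in B_k$ to maximize $\lambda(a)q_t(a)$, and put $\lambda_t=\lambda(a_t)$. Let $e_t<k$ be the latest time at which $s_{e_t}=a_t$.

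*Step 4:* If $t<r$, choose a set $A_t\subset A_{t-1}\cup B_k$ of at most $n+1$ points, where $A_0=\emptyset$, such that

$$\sum_{v=1}^t(\hat z_{k_v}-\lambda_v\hat a_v)\in\operatorname{cone}\{\hat a:a\in A_t\}. \tag{12}$$

Put $S_i=(B_k\cup A_t\cup\{a_1,\dots,a_t\})\setminus P$.

*Step 5:* If $t=r$, put $S_i=B_k\setminus P$. Choose $e\in\{e_1,\dots,e_r\}$ with the largest $u_e$. If $u_e>7u$, replace $(\psi,u)$ by $\frac12(\psi+f_e,\,u+u_e)$. In either case reset $t$ to zero.

The existence of $e_t$ is proved in Lemma 4. The set $A_t$ exists by Carathéodory's theorem for cones, since the new term in (12) is a nonnegative combination of the $\hat a$ with $a\in B_k$.

The stores remain disjoint, their union contains $B_k$, and no rejected point is used. Since $a_t\in B_k$, each store has at most $n+(n+1)+(r-2)=4n+1$ points. The capacity is therefore $4n^2+n$.

## VII. Convergence of Algorithm NS

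Assign level $1$ to time $0$. A *series* consists of the times of level $i$ from an opening of $S_i$ until that store is next closed. Throughout this interval $P$ is fixed and stored, and $S_i$ changes only at the times of the series.

After its opening time, a series is divided into *blocks* $k_1<\dots<k_r$, of which the last may be incomplete. For a given block, let $k_0$ be the time of the series preceding $k_1$.

During a block, $(\psi,u)=\sum_j\beta_j(f_j,u_j)$ is a fixed convex combination over times $j$ between the opening of the store and $k_0$. Define

$$h=\sum_j\beta_ju_j(\varphi_j-\varphi_{k_1})>0. \tag{13}$$

It will be shown that the product $uh$ grows geometrically from block to block.

**Lemma 4**

In Step 3 the time $e_t$ exists, and $k_{t-1}\le e_t<k_t$. Moreover,

$$\lambda_t\ge\frac h{nr},\qquad|f_{e_v}(a_t)|\le r\quad(v<t).$$

*Proof:* Assume the statement for all earlier executions of Step 3. By (11) and the decrease of $\varphi_k$, $q_t(z_{k_t})\ge h$. Since $|B_{k_t}|\le n$, it follows that $\lambda_tq_t(a_t)\ge h/n>0$.

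The function $q_t$ is a sum of $t\le r$ terms, each at most $1$ on $K$. This gives the bound on $\lambda_t$. Because the sum is positive at $a_t$, it also shows that each term exceeds $-r$ there.

By (10), $q_t\le0$ on $P$, and so $a_t\notin P$. By Step 1, $a_t$ was not in $S_i$ before the update. Hence $a_t\notin Y_{k_{t-1}}=P\cup S_i$, and it must have been returned by the contact function at a time in $[k_{t-1},k_t)$. $\blacksquare$

**Lemma 5**

For a complete block, put $\Delta=\varphi_{k_1}-\varphi_{k_r}$, and let $e$ be as in Step 5. Then

$$u_e\Delta\ge\frac h{nr^5}.$$

*Proof:* Consider the $r\times r$ matrix $M_{tv}=f_{e_t}(a_v)$. Its rank is at most $n+1=r/2$, because the functions are affine on $R^n$. Its diagonal entries equal $1$. By Lemma 4, the entries above the diagonal have magnitude at most $r$.

Now let $t\ge2$. At time $e_t$ the points $a_1,\dots,a_{t-1}$ and the set $A_{t-1}$ are stored, so $f_{e_t}$ is nonpositive on them. Regard $f_{e_t}$ as a linear function of $\hat a$, and apply it to (12) with $t-1$ in place of $t$. Together with (11), this gives

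$$\sum_{v<t}\lambda_v|M_{tv}|\le-\sum_{v<t}f_{e_t}(z_{k_v})\le\sum_{v<t}u_{e_t}(\varphi_{k_v}-\varphi_{e_t})\le ru_e\Delta.$$

By Lemma 4, every entry below the diagonal has magnitude at most $\xi=nr^2u_e\Delta/h$.

Let $U$ be the upper triangular part of $M$, including the diagonal. Then $\det U=1$, and in the operator norm $\|U\|\le r^2$ and $\|U-M\|\le r\xi$. Since $M$ has rank at most $r/2$, at least $r/2$ singular values of $U$ are at most $r\xi$. Therefore

$$1=\det U\le(r^2\cdot r\xi)^{r/2}.$$

Thus $\xi\ge r^{-3}$, which is the assertion. $\blacksquare$

*Proof of Theorem 2:* Suppose that $g_k>\epsilon$ for $k=0,\dots,T-1$, and consider only these times. Let $(u,h)$ and $(u',h')$ belong to consecutive blocks of one series.

If $u_e\le7u$ in Step 5, then $u'=u$. By (13) and Lemma 5,

$$h'\ge h+u\Delta\ge\Bigl(1+\frac1{7nr^5}\Bigr)h.$$

If $u_e>7u$, then $u'\ge4u$ and $h'\ge h/2$. In both cases $uh$ grows by at least the factor $1+1/(7nr^5)$.

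In the first block of a series, $\psi=f_{k_0}$, and (1) gives

$$uh=\frac{\varphi_{k_0}-\varphi_{k_1}}{4g_{k_0}^2}\ge\frac1{16}.$$

In every block $h\le u\le1/(2\epsilon)$, so $uh\le1/(4\epsilon^2)$. A series therefore contains at most $1+28nr^5\ln(2/\epsilon)$ blocks, including an incomplete one. Its length is at most

$$E=1+r+28nr^6\ln(2/\epsilon).$$

Let $T_i$ be the number of times of level at most $i$. There is only one series of level $1$, so $T_1\le E$. For $i>1$, each series of level $i$ has its own most recent preceding time of smaller level. Hence $T_i\le(E+1)T_{i-1}$. Every time has a level, and so

$$T=T_n\le(E+1)^n\le\bigl[15r^7\ln(2/\epsilon)\bigr]^n.\qquad\blacksquare$$

*Remark 2:* Algorithm NS does not use $\epsilon$ or any information about the shape of $K$. If each stored point carries the pair $(f_e,u_e)$ from its latest entry, all data occupy $O(n^3)$ real numbers. The update takes a number of arithmetic operations polynomial in $n$.

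*Remark 3:* The inner loop of Algorithm AP1 in [1] stops when $\|z_k\|\le\epsilon$ or $1-g_k/\|z_k\|^2\ge\theta$, where $0<\theta<1$. One of these conditions holds once $g_k\le(1-\theta)\epsilon^2$. For sets in the unit ball and fixed $n$ and $\theta$, Algorithm NS therefore completes each inner loop in $O(\ln^n(2/\epsilon))$ iterations.

## VIII. Conclusions

For $n\ge6$, the least capacity at which a deterministic rejection rule has a polylogarithmic worst-case iteration count is greater than $n^2/6$ and at most $4n^2+n$. For $n\le p\le n^2/6$, every such rule needs a power of $1/\epsilon$ in the worst case. Thus the choice $p=n$ does not guarantee a geometric rate depending on the dimension alone, and well-chosen additional points give a superpolynomial improvement in the worst case.

The constants in Theorem 2 are large, and no claim is made about performance on typical problems. The lower bound uses the freedom to choose among tied contact points. It has not been proved for randomized rules, for sets with unique contact points, or for procedures which store convex combinations of earlier points. These extensions and the exact value of the threshold are left open.
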